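# $d$-SEPARATION: FROM ONE CLOSURE TO THE THEOREMS AND THE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geiger, Verma and Pearl showed that the variables which the topology of a Bayesian network renders independent of a given set, conditional on another, can all be found in $O(|E|)$ time. We give a short proof of this theorem from the definitions, including the soundness and completeness of $d$-separation on which it rests. The whole argument concerns one set of nodes, defined by two closure rules. Completeness follows from an explicit three-valued distribution, with no choice of trail and no numerical calculation.

## 1. INTRODUCTION

A Bayesian network describes a distribution $P$ by means of a finite directed acyclic graph (dag) $D=(V,E)$. Each node $v$ carries a variable $X_v$ and a table of its conditional probabilities given the variables at its parents $\pi(v)$, and

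$$P(x_V)=\prod_{v\in V}P(x_v\mid x_{\pi(v)}). \tag{1}$$

Let $\mathbf P_D$ be the class of all distributions of this form, with no restriction on the domains. We use discrete notation; for densities, sums are replaced by integrals.

Given a query $P(x_J\mid x_L)$, which further observations can be declared irrelevant by looking at $D$ alone? Geiger, Verma and Pearl [1989] answered this question in linear time. Their algorithm finds all nodes $d$-separated from $J$ by $L$. To conclude that these are exactly the irrelevant nodes, they quote the soundness [Verma and Pearl 1988] and completeness [Geiger and Pearl 1988] of $d$-separation. They also quote a lemma which says that only simple trails need be considered.

The contribution of this paper is a simpler proof of the entire result, using none of these quoted facts. We define a set $R$ by closing $J$ under two rules. Because $R$ is closed, the product (1) splits in two, which gives soundness. Because $R$ is the smallest closed set, the outcome of a coin toss can be forced to spread over all of it, which gives completeness. An ordinary graph search computes $R$. As a by-product, the same arguments identify the tables on which the query depends.

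## 2. SOUNDNESS AND COMPLETENESS OF $d$-SEPARATION

Fix disjoint sets of nodes $J$ and $L$. Directed paths may have length zero.

**Definition:** A *trail* is a walk along links of $D$, each taken in either direction. It is *simple* if no node is repeated. A node $v$ is *head-to-head* on a trail that contains consecutive links $u\to v\leftarrow w$. A link $u\to v$ is *open* if $u\notin L$.

**Definition [Pearl 1988]:** A trail is *active* if all its links are open and each of its head-to-head nodes has a directed path to $L$. For $K$ disjoint from $J\cup L$, we say that $L$ *$d$-separates* $J$ from $K$, written $I(J,L,K)_D$, if no active trail joins $J$ to $K$.

**Definition:** Let $A$ be the set of nodes that have a directed path to $J\cup L$. Let $R$ be the smallest set that contains $J$ and obeys, for every open link $u\to v$, the forward and backward rules

- **(F)** if $u\in R$, then $v\in R$;
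- **(B)** if $v\in R$ and $v\in A$, then $u\in R$.

Put $K^*=V-(R\cup L)$.

Note that every node of $A$ has a directed path of *open* links to $J\cup L$: stop at the first node of $J\cup L$.

For example, take the dag with links $1\to3\leftarrow2\to5\leftarrow6$ and $3\to4$, and let $J=\{1\}$, $L=\{4\}$. Then $A=\{1,2,3,4\}$ and $R=\{1,2,3,4,5\}$. Rule (B) does not apply at node 5, so $K^*=\{6\}$.

**Lemma 1:** Let $\alpha\notin J\cup L$. If an active trail joins $J$ to $\alpha$, then $\alpha\in R$. If $\alpha\in R$, then a simple active trail joins $J$ to $\alpha$.

**Proof:** Let $v_0,\dots,v_m$ be an active trail with $v_0\in J$, and suppose $v_i\in R$. If $v_i\to v_{i+1}$, then (F) gives $v_{i+1}\in R$. If $v_i\leftarrow v_{i+1}$, follow the arrows along the trail from $v_i$ towards $v_0$ as far as they go. They end at $v_0$ or at a head-to-head node, so $v_i\in A$, and (B) gives $v_{i+1}\in R$. By induction, $v_m\in R$.

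Conversely, a shortest derivation of $\alpha\in R$ by the two rules is a simple trail of open links from $J$ to $\alpha$. Its head-to-head nodes lie in $A$, since it leaves them by rule (B). Let $S\supseteq J$ be the set of nodes with a directed path of open links to $J$, and let $s$ be the last node of the trail in $S$. Replace the part of the trail up to $s$ by such a path from $s$, read backwards. This path lies in $S$ and the nodes after $s$ lie outside $S$, so the new trail is simple. Its links are open, and its only head-to-head nodes are the old ones after $s$. These lie in $A-S$, and therefore have directed paths to $L$. $\square$

**Definition:** The statement $I(X_J,X_L,X_K)_P$ means that $P(x_J,x_K\mid x_L)=P(x_J\mid x_L)\,P(x_K\mid x_L)$ whenever $P(x_L)>0$. By summation, it implies the same statement for every subset of $K$.

**Lemma 2:** $I(X_J,X_L,X_{K^*})_P$ holds for every $P\in\mathbf P_D$.

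**Proof:** Put $M=R\cap A$ and $N=V-R$, so that $J\subseteq M$ and $K^*=N-L$. By (B), the parents of a node in $M$ lie in $M\cup L$. By (F), the parents of a node in $N$ lie in $N\cup L$. Since $L\subseteq A\subseteq M\cup N$, the set $M\cup N$ contains the parents of all its nodes.

Sum (1) over the variables outside $M\cup N$, children before parents. Each of their tables sums to one. The remaining tables are those of $M$, which involve only $x_{M\cup L}$, and those of $N$, which involve only $x_{K^*\cup L}$. Summing also over the variables in $M-(J\cup L)$ gives

$$P(x_J,x_{K^*},x_L)=f(x_J,x_L)\,g(x_{K^*},x_L), \tag{2}$$

where $f$ is determined by the tables of $M$. For fixed $x_L$, this product form is the required independence. $\square$

**Lemma 3:** There is a distribution $Q\in\mathbf P_D$, depending only on $D$ and $L$, such that $I(X_J,X_L,X_\alpha)_Q$ fails for every $\alpha\in R-(J\cup L)$.

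**Proof:** Toss an independent fair coin $c_v\in\{\mathsf h,\mathsf t\}$ at every node. Let each node collect the faces that reach it along open links:

$$Y_v=\{c_v\}\cup\bigcup_{u\in\pi(v)-L}Y_u,\qquad
X_v=\begin{cases}Y_v&\text{if }v\notin L,\\ |Y_v|&\text{if }v\in L.\end{cases} \tag{3}$$

Each $X_v$ is a function of its own coin and of its parents' variables, so the joint distribution $Q$ of the $X_v$ has the form (1). The sets $Y_v$ are nonempty, and $Y_u\subseteq Y_v$ for every open link $u\to v$.

Let $U$ be the event that $X_l=1$ for all $l\in L$, and $H$ the event that $X_j=\{\mathsf h\}$ for all $j\in J$. Suppose both occur. Then $Y_v$ is a singleton for every $v\in J\cup L$, hence for every $v\in A$. The set $\{v:\mathsf h\in Y_v\}$ contains $J$ and obeys (F). It also obeys (B), because a nonempty subset of $\{\mathsf h\}$ contains $\mathsf h$. It therefore contains $R$.

Thus the event $T=\{X_\alpha=\{\mathsf t\}\}$ cannot occur together with $U$ and $H$. However, $U$ and $H$ occur when all coins show heads, and $U$ and $T$ occur when all show tails. Hence

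$$Q(H\cap T\mid U)=0<Q(H\mid U)\,Q(T\mid U).\qquad\square$$

**Theorem 4:** For every $K$ disjoint from $J\cup L$, the following are equivalent:

(a) $K\subseteq K^*$;

(b) $I(J,L,K)_D$;

(c) $I(X_J,X_L,X_K)_P$ for all $P\in\mathbf P_D$.

In (b) it makes no difference whether all trails or only simple trails are admitted.

**Proof:** Lemma 1 shows that (a) is equivalent to (b), under either convention. Lemma 2 shows that (a) implies (c). If (a) fails, then $K$ contains a node of $R-(J\cup L)$, and (c) fails by Lemma 3. $\square$

## 3. THE MAIN RESULTS

Once $A$ is known, whether a link may be crossed in a given direction does not depend on the link crossed before it. So $R$ is found by an ordinary search on the nodes of $D$.

### Algorithm 1

**Input:** A dag $D=(V,E)$ and disjoint sets of nodes $J$ and $L$.

**Data Structure:** The list of parents of each node.

**Output:** The set $K^*$.

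(i) Find $A$ by searching from $J\cup L$, passing from children to parents.

(ii) Form a directed graph $D'$ on $V$. For each link $u\to v$ of $D$ with $u\notin L$, include $u\to v$, and include also $v\to u$ if $v\in A$.

(iii) Find the set $R$ of nodes reachable from $J$ in $D'$.

(iv) Return $V-(R\cup L)$.

**Theorem 5:** Algorithm 1 runs in time $O(|V|+|E|)$ and returns exactly $\{\alpha\notin J\cup L: I(J,L,\alpha)_D\}$. This is the largest set $K$ disjoint from $J\cup L$ such that $I(X_J,X_L,X_K)_P$ holds for all $P\in\mathbf P_D$.

**Proof:** The links of $D'$ are the steps permitted by (F) and (B), so the output is $K^*$. Both descriptions of it follow from Theorem 4. The work consists of two breadth-first searches, on graphs with at most $2|E|$ links, and a pass over the links and nodes. $\square$

Under the convention $|E|\ge|V|$ of [Geiger, Verma and Pearl 1989], the bound is $O(|E|)$. A particular statement $I(J,L,K)_D$ is tested within the same bound by checking whether $K\subseteq K^*$.

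Lemma 1 also shows that Algorithm 2 of that paper returns this same set. That algorithm follows "legal paths" out of $J$. Those that end outside $J\cup L$ are active trails, and they include all the simple active trails. Their endpoints are therefore exactly the nodes of $R-(J\cup L)$.

The simplest earlier route to Theorem 5 that we know combines three separate arguments, which we compare with ours in turn.

The first is the correctness of the search. Bayes-Ball [Shachter 1998; see also Studený 1998] replaced the legal pairs of links by rules that depend on the direction from which a node is entered. It amounts to reachability in a graph with two states per node [Wienöbst, Weichwald and Henckel 2025]. Its walks must be converted to and from simple active trails, by inserting detours to $L$ and removing loops. Here there is one state per node, and a single replacement makes a trail active while keeping it simple. This saving is modest. Bayes-Ball also handles deterministic nodes and can avoid examining irrelevant links, which we do not attempt.

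The second is soundness. The factorization over an ancestral set in Lemma 2 is due to Lauritzen et al. [1990], and the rerouting in Lemma 1 is a variant of the standard argument relating their moral graphs to active trails. Deleting the links out of $L$ comes from the pruning test of Darwiche [2009, Theorem 4.1]. Soundness proofs based on such pruning are given by Fritz and Klingler [2023] and Di Guardia et al. [2026]. The moral graph and the pruned graph depend on a set $K$ given in advance, so each is a second criterion, distinct from the search, which must also be proved equivalent to $d$-separation. Since $R$ does not depend on $K$, it serves for both the search and the factorization, and that second equivalence is not needed.

The third is completeness, where the saving is greatest. Geiger and Pearl [1988] choose an active trail with the fewest head-to-head nodes, together with shortest paths from these nodes to $L$. They prove two disjointness claims to obtain a singly connected subgraph. They then define a Gaussian distribution on it, and verify both the dependence and the network's independencies by computations with covariance matrices. Lemma 3 dispenses with all of these steps. That observing a match between two coins makes them dependent is a familiar example, found for instance in [Shachter 1998]. What appears to be new is construction (3), which applies this idea to the whole dag at once, so that overlapping paths do no harm. Meek [1995] proves a further result, which is not part of the theorem treated here: for prescribed finite domains, including binary ones, almost all parameters exhibit every dependence that the graph allows.

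Geiger, Verma and Pearl also ask which tables are needed to compute $P(x_J\mid x_L)$, a problem first studied by Shachter [1988]. They solve it by attaching a dummy parent to every node. The answer can instead be read from the two sets that Algorithm 1 has already computed.

**Corollary 6:** Let $M=R\cap A$. Whenever $P(x_L)>0$, the tables at the nodes of $M$ determine $P(x_J\mid x_L)$. For each $v\in M$, there are two networks on $D$ that differ only in the table at $v$ and give different answers to such a query.

**Proof:** By (2), $P(x_J\mid x_L)=f(x_J,x_L)/\sum_{y_J}f(y_J,x_L)$, which proves the first claim. For the second, the proof of Lemma 3 shows that $U\cap H$ forces $Y_v=\{\mathsf h\}$, and so $c_v=\mathsf h$, for every $v\in M$. Replace the coin at $v$ by one that always shows tails. Only the table at $v$ changes, and $U$ keeps a positive probability because all coins may show tails. The probability of $H$ given $U$ drops from a positive number to zero. $\square$

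In the example of Section 2, $M=\{1,2,3,4\}$. Observing $X_5$ may change $P(x_1\mid x_4)$, because $5\in R$. Altering the table at node 5 cannot, because $5\notin A$. At node 6, neither the value nor the table matters.

## REFERENCES

A. Darwiche. 2009. *Modeling and Reasoning with Bayesian Networks*, Cambridge University Press.

R. Di Guardia, T. Ehrhard, J. Evrard and C. Faggian. 2026. "Bayesian Networks and Proof-Nets: the Proof-Theory of Bayesian Inference," arXiv:2602.04045.

T. Fritz and A. Klingler. 2023. "The d-Separation Criterion in Categorical Probability," *Journal of Machine Learning Research*, Vol. 24. arXiv:2207.05740.

D. Geiger and J. Pearl. 1988. "On the Logic of Causal Models," *Proc. 4th Workshop on Uncertainty in AI*, pp. 136-147. arXiv:1304.2355.

D. Geiger, T. Verma and J. Pearl. 1989. "d-Separation: From Theorems to Algorithms," *Proc. 5th Workshop on Uncertainty in AI*, pp. 118-125. arXiv:1304.1505.

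S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. 1990. "Independence Properties of Directed Markov Fields," *Networks*, Vol. 20, pp. 491-505.

C. Meek. 1995. "Strong Completeness and Faithfulness in Bayesian Networks," *Proc. 11th Conference on Uncertainty in AI*, pp. 411-418.

J. Pearl. 1988. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*, Morgan Kaufmann.

R. D. Shachter. 1988. "Probabilistic Inference and Influence Diagrams," *Operations Research*, Vol. 36, pp. 589-604.

R. D. Shachter. 1998. "Bayes-Ball: The Rational Pastime (for Determining Irrelevance and Requisite Information in Belief Networks and Influence Diagrams)," *Proc. 14th Conference on Uncertainty in AI*. arXiv:1301.7412.

M. Studený. 1998. "Bayesian Networks from the Point of View of Chain Graphs," *Proc. 14th Conference on Uncertainty in AI*, pp. 496-503.

T. Verma and J. Pearl. 1988. "Causal Networks: Semantics and Expressiveness," *Proc. 4th Workshop on Uncertainty in AI*.

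M. Wienöbst, S. Weichwald and L. Henckel. 2025. "Linear-Time Primitives for Algorithm Development in Graphical Causal Inference," arXiv:2506.15758.
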